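# Technical Report: A Change-of-Variables Proof of the Restricted Isometry Property for Gaussian Compressive Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probing a channel of length $N$ with an i.i.d. Gaussian signal and keeping $J\le N$ output samples produces a compressive Toeplitz matrix. Suppose that the sample locations are fixed, contiguous or not, and that the probe overlaps the whole channel at each of them. Yap and Rozell showed that this matrix has the Restricted Isometry Property (RIP) of order $S$ with high probability once $J$ is of order $S^2\log(N/S)$. We give a short proof that needs no covering argument and quotes no concentration inequality. Gershgorin's bound reduces the RIP to half-rows of the Gram matrix, and one triangular change of variables in the Gaussian density controls each half-row. For conditioning $\epsilon\in(0,1]$, we find that $J\ge128\epsilon^{-2}S^2\log(N/S)$ samples suffice, with failure probability at most $2\exp(-\epsilon^2J/(64S))$. For contiguous samples, the factor $1/S$ in this exponent is necessary.

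## I. Introduction

A receiver can learn an unknown channel $a\in\mathbb R^N$ by observing its response $\widetilde y=\phi*a=\Phi_{\rm large}a$ to a known probe $\phi\in\mathbb R^P$. Here $\Phi_{\rm large}$ is the $(N+P-1)\times N$ Toeplitz matrix with $(i,n)$ entry $\phi_{i-n+1}$, where $\phi_p=0$ for $p\notin[1,P]$. In the *non-compressive* case the receiver keeps all of $\widetilde y$. In the *compressive* case it keeps only $J$ samples, at fixed locations $i_1,\dots,i_J$, and so measures $a$ through a $J\times N$ matrix $\Phi=\Phi_{\rm small}$:

$$(\Phi a)_k=\sum_{n=1}^N a_n\,\phi_{i_k-n+1},\qquad k=1,\dots,J. \tag{1}$$

We work in the model of Yap and Rozell [1]:

$$N\le i_1<\dots<i_J\le P,\qquad \phi_1,\dots,\phi_P\ \text{ i.i.d. }\ \mathcal N(0,1/J). \tag{2}$$

Sparse channels can be recovered stably from such samples when $\Phi$ nearly preserves the norms of sparse vectors. For $1\le S\le N$, let $\delta$ be the smallest number such that

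$$(1-\delta)\|a\|_2^2\le\|\Phi a\|_2^2\le(1+\delta)\|a\|_2^2\quad\text{for all $S$-sparse } a. \tag{3}$$

The matrix has the RIP of order $S$ and conditioning $\epsilon$ if $\delta\le\epsilon$. The main theorem of [1] states that, for $J\le N$, this holds with probability at least $1-2\exp(-C_4J)$ whenever $J\ge C_3S^2\log(N/S)$.

Earlier proofs of the RIP for random Toeplitz matrices follow three routes.

The first proves a concentration inequality for each fixed $a$ and then covers the sparse unit vectors by a net, as in [2]. In [1], that inequality comes from a theorem on block diagonal matrices [3], a circulant embedding and a Fourier estimate. For contiguous samples, Sanandaji, Vincent and Wakin [4] obtain it from the Gaussian moment generating function, with separate estimates for the two tails, and again use a circulant embedding.

The second route bounds the entries of the Gram matrix one at a time and applies Gershgorin's theorem. Haupt, Bajwa, Raz and Nowak [5] do this with one tail bound for the diagonal, another for the off-diagonal entries, and a splitting of dependent sums into sums of independent terms. Rauhut [6] treats Rademacher probes by decoupling and Khintchine's inequality. This is the most elementary route, but it has to keep every entry below $\epsilon/S$. The failure bound in [5] therefore has an exponent of order $J/S^2$, whereas the first route reaches $J/S$.

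The third route uses chaining [7], [8]. It is much more technical, and it lowers the number of samples to order $S\log^2S\log^2N$ for partial circulant matrices [8]. We do not attempt to match that scaling.

This report proves the theorem of [1] under (2), with an exponent of order $J/S$, by one Gaussian integral. The idea is to cut a Gershgorin row sum at the diagonal. Each half-row correlates probe entries only with entries on one side of them in time, and this makes the relevant Jacobian triangular. The resulting identity handles the diagonal and off-diagonal terms together, and it serves both inequalities in (3). There is no net, no spectral or Fourier estimate for the convolution operator, and no decoupling or splitting into independent sums. The whole argument consists of the short proofs of Theorems II.1 and III.1, together with Appendix A. The remaining material concerns sharpness and extensions.

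Several ingredients are borrowed. The use of Gershgorin's theorem for this problem comes from [5]. The change of variables is a finite-dimensional case of the Cameron–Martin formula [9], and the exponential it produces is familiar from self-normalized martingales [10], [11]. Ziemann [12] uses triangular structure, together with a net, to bound the smallest eigenvalue of the empirical covariance of a causal Gaussian process. Bounding a variance term by the very quantity being estimated is a device that also appears in [8]. Our contribution is to apply these ideas to half-rows, a combination we have not seen elsewhere.

## II. A Gaussian Identity for One-Sided Sign Vectors

Call $(\sigma,m)$ a *one-sided pair* if $\sigma\in\{0,\pm1\}^N$ is nonzero and $m$ is the smallest or the largest index in its support. We write $e_m$ for the $m$-th canonical basis vector of $\mathbb R^N$. All logarithms are natural.

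**Theorem II.1.** *Assume (2). For every one-sided pair $(\sigma,m)$ and every $|t|<1$,*

$$\mathbb E\exp\Big(Jt\,\langle\Phi e_m,\Phi\sigma\rangle-\frac{Jt^2}{2}\|\Phi\sigma\|_2^2\Big)=(1-t\sigma_m)^{-J}. \tag{4}$$

*Proof:* The column $\Phi e_m$ consists of the probe entries at the distinct positions $p_k=i_k-m+1$. Let $L$ be the linear map on $\mathbb R^P$ that changes only these coordinates, by

$$(L\phi)_{p_k}=\phi_{p_k}-t(\Phi\sigma)_k=\phi_{p_k}-t\sum_n\sigma_n\,\phi_{p_k+m-n}.$$

Since $m-n$ does not change sign on the support of $\sigma$, the matrix $L$ is triangular. It has $J$ diagonal entries equal to $1-t\sigma_m$, and its other diagonal entries equal $1$. Expanding the squares gives

$$\|\phi\|_2^2-\|L\phi\|_2^2=2t\langle\Phi e_m,\Phi\sigma\rangle-t^2\|\Phi\sigma\|_2^2 .$$

The probe has density $f(\phi)\propto e^{-J\|\phi\|_2^2/2}$, so the exponential in (4) is exactly $f(L\phi)/f(\phi)$. Its expectation is $\int f(L\phi)\,d\phi=1/\det L=(1-t\sigma_m)^{-J}$. ∎

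The sample locations enter only through the fact that the $p_k$ are distinct positions of the probe. Contiguous and non-contiguous sampling therefore need no separate treatment.

## III. RIP for Toeplitz Matrices

If the RIP fails, then some half-row of $\Phi^T\Phi-I$ is large, and its signs form a one-sided pair. By (4), this is unlikely for any given pair. Counting the pairs gives the following bound.

**Lemma III.1.** *Assume (2). For $1\le S\le N$ and $0<\epsilon\le1$,*

$$\mathbb P\{\delta>\epsilon\}\le2\Big(\frac{2eN}{S}\Big)^{S}\exp\Big(-\frac{\epsilon^2J}{32S}\Big). \tag{5}$$

*Proof:* See Appendix A.

The main theorem of [1] follows, with explicit constants.

**Theorem III.1 (RIP).** *Assume (2), with contiguous or non-contiguous sample locations. Let $J\le N$, $1\le S\le N$ and $0<\epsilon\le1$, and put*

$$C_3=\frac{128}{\epsilon^2},\qquad C_4=\frac{\epsilon^2}{64S}.$$

*If $J\ge C_3S^2\log(N/S)$, then $\Phi_{\rm small}$ has the RIP of order $S$ and conditioning $\epsilon$ with probability at least $1-2\exp(-C_4J)$.*

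*Proof:* If $N<2eS$, then $C_4J<2e/64<\log2$, so the claimed probability is negative and there is nothing to prove. Otherwise $S\log(2eN/S)\le2S\log(N/S)\le C_4J$, and the right side of (5) is at most $2e^{C_4J-2C_4J}$. ∎

Our $C_4$ depends on $S$. The statement in [1] does not say what $C_4$ may depend on, but its proof rests on a concentration bound [1, eq. (11)] whose exponent is also of order $J/S$. No proof can do better.

**Proposition III.1.** *Assume (2), with $i_k=N+k-1$ and $S\le J\le N$. Then $\mathbb P\{\delta>1\}\ge e^{-5J/S}$.*

*Proof:* See Appendix B.

Fixing $S$ and letting $J=N\to\infty$ shows that any valid pair of constants has $C_4\le5/S$, however large $C_3$ is. The theorem would thus be false if $C_4$ were required to be independent of $S$. For fixed $\epsilon$, Theorem III.1 gives the best possible order of $C_4$.

## IV. Extensions

*Non-compressive matrices.* Take $\Phi=\Phi_{\rm large}$ with i.i.d. $\mathcal N(0,1/P)$ probe entries. In the proof of Theorem II.1, set $(L\phi)_p=\phi_p-t(\Phi\sigma)_{p+m-1}$ for all $p=1,\dots,P$. This map is triangular with determinant $(1-t\sigma_m)^P$. It uses only $P$ of the coordinates of $\Phi\sigma$, so

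$$\|\phi\|_2^2-\|L\phi\|_2^2\ge2t\langle\Phi e_m,\Phi\sigma\rangle-t^2\|\Phi\sigma\|_2^2 .$$

Hence (4) holds with $P$ in place of $J$ and with "$\le$" in place of "$=$". Appendix A needs only this inequality, so (5) holds with $P$ in place of $J$. In particular, for $0<\epsilon\le1$, a probe of length $P\ge64\epsilon^{-2}S^2\log(2eN/S)$ gives the RIP with probability at least $1-2\exp(-\epsilon^2P/(64S))$.

*Rademacher probes.* Keep the sample locations of (2), and let the $\phi_p$ be independent and uniform on $\{\pm J^{-1/2}\}$. Put $H=\Phi^T\Phi-I$ and $\sigma'=\sigma-\sigma_me_m$. The columns of $\Phi$ have unit norm, so $(H\sigma)_m=\sum_k\phi_{p_k}(\Phi\sigma')_k$.

If $m$ is the smallest index in the support of $\sigma$, then $(\Phi\sigma')_k$ involves only probe entries before $p_k$. Averaging over $\phi_{p_J},\dots,\phi_{p_1}$ in turn, and using $\cosh x\le e^{x^2/2}$, gives

$$\mathbb E\exp\Big(Jt(H\sigma)_m-\frac{Jt^2}{2}\|\Phi\sigma'\|_2^2\Big)\le1 .$$

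If $m$ is the largest index, average in the opposite order. Appendix A now applies with $\|\Phi\sigma'\|_2^2$ in place of $\|\Phi\sigma\|_2^2$. Thus Lemma III.1 and Theorem III.1 hold for these probes with the same constants.

## Appendix A: Proof of Lemma III.1

Let $H=\Phi^T\Phi-I$ and $t=\epsilon/(8S)$. For each one-sided pair $(\sigma,m)$ with $\sigma$ being $S$-sparse, define

$$Z_{\sigma,m}=(H\sigma)_m-\frac t2\|\Phi\sigma\|_2^2 .$$

*Each $Z_{\sigma,m}$ is unlikely to be large.* We have $(H\sigma)_m=\langle\Phi e_m,\Phi\sigma\rangle-\sigma_m$. By (4) and the inequality $-x-\log(1-x)\le x^2$ for $|x|\le1/2$,

$$\mathbb E\,e^{JtZ_{\sigma,m}}=\Big(\frac{e^{-t\sigma_m}}{1-t\sigma_m}\Big)^J\le e^{Jt^2}.$$

Since $t\le\epsilon/8$, Markov's inequality gives

$$\mathbb P\{Z_{\sigma,m}>3\epsilon/8\}\le e^{Jt(t-3\epsilon/8)}\le e^{-Jt\epsilon/4}=\exp\Big(-\frac{\epsilon^2J}{32S}\Big). \tag{6}$$

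*If $\delta>\epsilon$, then some $Z_{\sigma,m}$ is large.* By (3), there is a set $T$ of $S$ indices on which the principal submatrix of $H$ has an eigenvalue $\pm\delta$. Reading the eigenvalue equation at a coordinate $m\in T$ where the eigenvector has largest magnitude gives Gershgorin's bound

$$\sum_{n\in T}|H_{mn}|\ge\delta .$$

One of the sets $\{n\in T:n\le m\}$ and $\{n\in T:n\ge m\}$ therefore contributes at least $\delta/2$ to this sum. Let $\sigma_n$ be the sign of $H_{mn}$ on that set, with $\operatorname{sign}0=1$, and let $\sigma_n=0$ elsewhere. Then $(\sigma,m)$ is a one-sided pair, $\sigma$ is $S$-sparse, and $(H\sigma)_m\ge\delta/2$.

By (3) again, $\|\Phi\sigma\|_2^2\le(1+\delta)S\le2\delta S/\epsilon$, because $\epsilon\le1$ and $\epsilon<\delta$. Hence

$$Z_{\sigma,m}\ge\frac\delta2-\frac{t\delta S}{\epsilon}=\frac{3\delta}8>\frac{3\epsilon}8 .$$

*Union bound.* Each $\sigma$ admits at most two choices of $m$, so the number of pairs is at most

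$$2\sum_{s\le S}\binom Ns2^s\le2\Big(\frac{2N}S\Big)^S\Big(1+\frac SN\Big)^N\le2\Big(\frac{2eN}S\Big)^S .$$

Summing (6) over these pairs proves (5). ∎

## Appendix B: Proof of Proposition III.1

Take $a=S^{-1/2}(e_1+\dots+e_S)$, a signal whose poor concentration was noted in [4]. Let

$$\xi=\frac1{\sqrt J}\sum_{k=1}^J(\Phi a)_k=\frac1{\sqrt{JS}}\sum_pc_p\phi_p ,$$

where $c_p$ counts the pairs $(k,n)\in[1,J]\times[1,S]$ with $N+k-n=p$. The $c_p$ sum to $JS$, and at most $2J$ of them are nonzero. By the Cauchy–Schwarz inequality, the centered Gaussian variable $\xi$ has variance

$$\frac1{J^2S}\sum_pc_p^2\ge\frac{S}{2J}.$$

Also $\xi^2\le\|\Phi a\|_2^2\le1+\delta$. Let $g$ be standard normal and put $r=2\sqrt{J/S}\ge2$. Then

$$\mathbb P\{\delta>1\}\ge\mathbb P\{\xi^2>2\}\ge\mathbb P\{r<|g|<r+1\}\ge\sqrt{2/\pi}\;e^{-(r+1)^2/2}\ge e^{-5J/S}.$$

The last step uses $(r+1)^2\le9J/S$ and $\sqrt{2/\pi}\ge e^{-1/2}\ge e^{-J/(2S)}$. ∎
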